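# Autoregressive Integrated Volatility Needs a Daily Clock: Rigidity and Sharp Prediction Bounds for the SV-Itô Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the SV-Itô model of Kim, Song and Wang, the daily integrated factor volatility matrices follow an exact autoregression. Past daily matrices therefore predict tomorrow's matrix as well as the whole intraday path does. The model achieves this by restarting its volatility equation at every market open, and we ask whether such a daily clock is necessary. We prove that no stationary spot volatility has the exact autoregressive property. For a stationary volatility multiplied by an intraday profile, the property is attainable exactly when the Laplace transform of the profile has a zero in a half-plane. For a parabolic U-shape, this means that the close is more volatile than the open.

We then determine the smallest fraction of the daily prediction error that the intraday path removes in a stationary model. It is asymptotic to $\pi^2/(4\kappa\log^2\kappa)$, where $\kappa$ is the ratio of spot to daily residual variance. For fixed model parameters it has exact order $1/\kappa$. Finally, we show that the obstruction cannot be seen in the law of the daily matrices, for any number of factors.

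## 1 Introduction

Volatility is usually measured in continuous time and predicted in discrete time. Unified models join the two tasks by building an Itô process whose daily integrated volatility obeys a familiar recursion. Examples include the GARCH-Itô model (Kim and Wang, 2016), the factor GARCH-Itô model (Kim and Fan, 2019), the realized GARCH-Itô model (Song et al., 2021) and its network version (Song, 2026). The SV-Itô model of Kim, Song and Wang (2020) has the simplest recursion. Its daily integrated factor volatility matrices form a closed autoregression, with errors that cannot be predicted even from the continuous record.

The SV-Itô volatility equation depends on the time of day. Kim, Song and Wang (2020, Remark 6) point out that their parameter estimation theory uses only the daily autoregression, and they give a second, U-shaped equation that produces it. This suggests that the intraday specification is a free choice. One would then like to choose a stationary spot volatility, as in classical stochastic volatility models and in the recent proposal of Yao, Chi and Gao (2026). Another standard choice is a stationary volatility times a deterministic intraday profile, in the manner of Andersen and Bollerslev (1997). We ask whether either choice is available.

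Earlier work treats particular families. Integrated Ornstein–Uhlenbeck, eigenfunction and CARMA volatilities are ARMA sequences (Barndorff-Nielsen and Shephard, 2002; Meddahi, 2003; Brockwell and Lindner, 2013). Andersen, Bollerslev and Meddahi (2004) compute the value of knowing the spot state in such models. For general time series, Working (1960), Amemiya and Wu (1972), Tiao (1972) and Marcet (1991) study the effect of temporal aggregation. Closest to our question, Kohn (1982) and Lütkepohl (1987) give conditions under which a discrete-time aggregate is predicted efficiently by its own past. To our knowledge, there is no result covering all stationary spot volatilities and no model-free lower bound on the loss.

In this paper, we show that the first choice is never available, and we give an exact criterion for the second. We then find how nearly a stationary model can satisfy the autoregression, with a sharp constant. These results concern information rather than distribution: we construct a stationary spot volatility whose daily matrices have exactly the SV-Itô law.

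Section 2 describes the models. Section 3 gives the impossibility theorem and the criterion for intraday profiles. Section 4 gives the prediction bounds, and Section 5 treats the daily law. Section 6 concludes, and all proofs are in Section 7.

## 2 Models with and without a daily clock

### 2.1 Notation

Let $\mathbb S$ be the space of symmetric $r\times r$ matrices with Frobenius norm $\|\cdot\|$. Let $\mathbb S_+$ be the positive semidefinite cone and $\succeq$ its order. A linear map of $\mathbb S$ is *positive* if it preserves $\mathbb S_+$. We abbreviate "lower semicontinuous" to l.s.c.

A *spot volatility* is a jointly measurable $\mathbb S_+$-valued process $(\Sigma_t)_{t\in\mathbb R}$ with $\mathrm E\int_a^b\|\Sigma_t\|dt<\infty$ for all $a<b$. Put
$$\Psi_t=\int_{t-1}^t\Sigma_s\,ds,\qquad \mathcal F_t=\sigma\Big(\int_a^b\Sigma_s\,ds:\ a<b\le t\Big),$$
with $\mathcal F_t$ completed. We call $\Sigma$ *stationary* if its law is invariant under all real time shifts. No Markov, ergodic or path regularity condition is imposed. A measurable stationary process is continuous in $L^1$ or $L^2$ whenever it has the corresponding moment, so $\Sigma_t$ is then $\mathcal F_t$-measurable.

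### 2.2 The SV-Itô model

The log prices of $p$ assets are driven by $r$ factors with spot volatility $\Sigma_t$. Their daily integrated volatility matrix is $\Gamma_k=L\Psi_kL^\top+\Gamma^s$, where $L^\top L=pI_r$ and $\Gamma^s$ is constant.

Write $A_jx=\alpha_jx\alpha_j^\top$ for $1\le j\le q$, and $A_{q+1}=0$. On day $k$, for $t\in(0,1]$, the SV-Itô model sets
$$\Sigma_{k-1+t}=(1-t)\Sigma_{k-1}+t\Big(\alpha_0\alpha_0^\top+\sum_{j=1}^{q}A_{j+1}\Psi_{k-j}\Big)+A_1\int_{k-1}^{k-1+t}\Sigma_s\,ds+(1-t)Z^k_tZ^{k\top}_t. \tag{2.1}$$
The $Z^k$ are independent Brownian motions started at zero, with covariance $\nu^\top\nu$. Let $\theta=(\alpha_0,\dots,\alpha_q,\nu)$ and define
$$c=\int_0^1e^{(1-t)A_1}(\alpha_0\alpha_0^\top)\,dt,\qquad \beta_j=\int_0^1e^{(1-t)A_1}\{(1-t)A_j+tA_{j+1}\}\,dt,$$
$$\xi_k=\int_0^1(1-t)e^{(1-t)A_1}(Z^k_tZ_t^{k\top})\,dt,\qquad \beta_0=c+\mathrm E\xi_1 .$$
The following condition is in force throughout.

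**Assumption 1.** The matrices $\alpha_0$ and $\nu$ are invertible, and $\sum_{j=1}^q\beta_j$ has spectral radius less than one.

**Proposition 2.1.**

(a) Under (2.1), $\Psi_k=c+\sum_{j=1}^q\beta_j\Psi_{k-j}+\xi_k$, and $c\succeq\alpha_0\alpha_0^\top$.

(b) The coefficients of $\sum_{l\ge0}\psi_lz^l=(I-\sum_{j=1}^q\beta_jz^j)^{-1}$ are positive maps and decay geometrically.

(c) There is an open convex cone $\mathcal K\subset\mathbb S_+$ such that $\xi_1$ has an l.s.c. density that is positive on $\mathcal K$ and zero elsewhere.

Part (a) restates Proposition 2.1 of Kim, Song and Wang (2020). We call the law of the stationary solution $\big(\sum_l\psi_l(c+\xi_{k-l})\big)_{k\in\mathbb Z}$ the *daily SV-Itô law*.

### 2.3 Exact autoregression

For an arbitrary spot volatility, define the daily predictor and its error by
$$H_k=\beta_0+\sum_{j=1}^q\beta_j\Psi_{k-j},\qquad e_k=\Psi_k-H_k .$$
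We call $\Sigma$ *exactly autoregressive* if $P(e_1\ne0)>0$ and
$$\mathrm E(e_k\mid\mathcal F_{k-1})=0\quad\text{for all }k\in\mathbb Z. \tag{2.2}$$
The SV-Itô model has this property, with $e_k=\xi_k-\mathrm E\xi_k$. If (2.2) holds for a larger filtration, such as one containing the prices, it also holds for $\mathcal F_k$. Our negative results therefore apply to every larger filtration.

Our examples are all built in one way. Given a stationary spot volatility $\zeta$, the process
$$\Sigma_t=\sum_{l\ge0}\psi_l\zeta_{t-l} \tag{2.3}$$
is a stationary spot volatility. It satisfies $\Sigma_t\succeq\zeta_t$ and $\Sigma_t-\sum_{j=1}^q\beta_j\Sigma_{t-j}=\zeta_t$. Hence $e_k=\int_{k-1}^k\zeta_t\,dt-\beta_0$.

## 3 Necessity of the clock

### 3.1 Stationary volatility

We state the first theorem in a form that also covers nonlinear daily dynamics.

**Theorem 3.1.** Let $\Sigma$ be a stationary spot volatility and $m\in\mathbb S$. Let $N_t=\varphi(\Psi_t,\Psi_{t-1},\dots)$ be an integrable $\mathbb S$-valued process whose paths are continuous and of locally finite variation. Put
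$$d_t=\Psi_t-m+N_t-N_{t-1}.$$
If $\mathrm E(d_1\mid\mathcal F_0)=0$, then $d_1=0$ almost surely. In particular, no stationary spot volatility is exactly autoregressive.

*Remark 1.* The variable $d_k$ is the martingale increment in the decomposition of Gordin (1969) and Beveridge and Nelson (1981). For a Markov model of $\Psi_k$, one takes $\varphi(x)=\sum_{k\ge1}\{\mathrm E(\Psi_k\mid\Psi_0=x)-\mathrm E\Psi_0\}$. Since $t\mapsto\Psi_t$ is absolutely continuous, the path condition holds when $\varphi$ is locally Lipschitz.

For example, let $r=1$ and $\log\Psi_k=b\log\Psi_{k-1}+\epsilon_k$, where $|b|<1$ and $\epsilon_k$ is a nondegenerate normal variable independent of $\mathcal F_{k-1}$. Then $\varphi$ is smooth on $(0,\infty)$ and $x+\varphi(x)$ is not constant. So no strictly positive stationary spot volatility satisfies this log-normal model either.

### 3.2 Intraday profiles

A *profile* is a continuous positive function $w$ on $[0,1]$ with $\int_0^1w=1$. We extend it periodically from $[0,1)$ and put
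$$\hat w(z)=\int_0^1w(t)e^{zt}\,dt .$$
Call $w$ *admissible* if $\Sigma_t=w(t)V_t$ is exactly autoregressive for some square-integrable stationary spot volatility $V$.

**Theorem 3.2.** A profile is admissible if and only if $\hat w$ has a zero with negative real part. In particular:

(a) a nonincreasing profile is not admissible;

(b) a $C^1$ profile with $w(1)>w(0)$ is admissible;

(c) a quadratic profile is admissible if and only if $w(1)>w(0)$.

*Remark 2.* The criterion does not depend on $r$, $q$ or $\theta$. Theorem 3.2 shows that ordinary intraday seasonality need not supply the required clock. A parabolic U-shape whose open is at least as volatile as its close is incompatible with (2.2), whatever the square-integrable stationary factor.

## 4 Large volatility matrix prediction

By Theorem 3.1, the intraday path of a stationary model improves on the daily predictor unless that predictor is perfect. In this section, we determine how small the improvement can be. For a square-integrable stationary spot volatility, let
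$$R^2=\frac{\mathrm E\|\mathrm E(\Psi_1\mid\mathcal F_0)-H_1\|^2}{\mathrm E\|\Psi_1-H_1\|^2}$$
be the fraction of the mean squared error of $H_1$ that the path removes. Define the spot residual
$$\eta_t=\Sigma_t-\beta_0-\sum_{j=1}^q\beta_j\Sigma_{t-j},\qquad\text{so that}\qquad e_k=\int_{k-1}^k\eta_t\,dt .$$

Let $\Omega$ be the covariance of $\xi_1$. Let $\mathcal W_\theta(\kappa)$ be the class of square-integrable stationary spot volatilities for which the $e_k$ are centered and uncorrelated with covariance $\Omega$, and
$$\mathrm E\|\eta_0\|^2\le\kappa\,\mathrm E\|e_1\|^2. \tag{4.1}$$
In this class the daily matrices have the mean and autocovariances of the SV-Itô model, and $H_k$ is their best linear predictor. Put $\rho_\theta(\kappa)=\inf_{\mathcal W_\theta(\kappa)}R^2$.

**Theorem 4.1.**

(a) As $\kappa\to\infty$,
$$\inf_\theta\rho_\theta(\kappa)=\frac{\pi^2+o(1)}{4\,\kappa\log^2\kappa}.$$
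The infimum may be taken over all $r$, $q$ and $\theta$, or over $\alpha_0$ alone with everything else fixed.

(b) For each $\theta$, there are constants $C_1,C_2>0$ such that, for all large $\kappa$,
$$C_1/\kappa\le\rho_\theta(\kappa)\le C_2/\kappa .$$

*Remark 3.* Theorem 4.1 shows that daily matrices can be nearly sufficient only if the spot residual is far more variable than its daily average. The lower bound in (a) uses only stationarity and (4.1). It therefore holds for every linear daily predictor with summable coefficients. The logarithm disappears in (b) because a positive semidefinite process with given daily moments has limited room to oscillate.

These are worst cases, and familiar models lose much more. For a random-walk spot process, the classical calculation of Working (1960) and Tiao (1972) gives $2\sqrt3-3\approx0.46$.

*Remark 4.* The SV-POET estimator of Kim, Song and Wang (2020) estimates $LH_{n+1}L^\top+\Gamma^s$. Under (2.1), this is the conditional mean of $\Gamma_{n+1}$. Since $\|LxL^\top\|_{\max}\ge p^{-1}\|LxL^\top\|=\|x\|$, every model in $\mathcal W_\theta(\kappa)$ instead has
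$$\mathrm E\big\|\mathrm E(\Gamma_{n+1}\mid\mathcal F_n)-LH_{n+1}L^\top-\Gamma^s\big\|_{\max}^2\ \ge\ \rho_\theta(\kappa)\operatorname{Tr}\Omega .$$
This gap does not shrink with the number of days, intraday observations or assets.

## 5 The law of the daily matrices

One might suspect that Theorem 3.1 holds because no stationary model has the daily SV-Itô law. Shifting (2.1) by a uniform random time does not settle this, since the shifted days straddle the original ones. The next theorem shows that the suspicion is false.

**Theorem 5.1.** For every $r$, $q$ and $\theta$, there is a stationary spot volatility $\Sigma_t\succeq c/2$ such that $(\Psi_k)_{k\in\mathbb Z}$ has the daily SV-Itô law.

*Remark 5.* In this model the $e_k$ are i.i.d., and $H_k$ is the conditional mean of $\Psi_k$ given all past daily matrices. Nevertheless, (2.2) fails by Theorem 3.1. No test based on the daily matrices can distinguish this model from (2.1). The proof uses only Proposition 2.1 and requires no infinite divisibility of $\xi_1$. We do not claim that the process has continuous paths or finite variance, or that it is mixing.

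## 6 Conclusion

The daily clock of the SV-Itô model is not needed for the law of its daily matrices, but it is needed for the optimality of its predictor. A stationary volatility always leaves predictable information in the intraday path, and Theorem 4.1 gives the least possible amount. A deterministic profile can remove that information only under the criterion of Theorem 3.2. Property (2.2) is thus a substantive restriction, and checking it requires intraday data. We leave open whether the upper bound in Theorem 4.1(b) can be attained with the full daily law rather than its first two moments.

## 7 Proofs

Throughout, $\chi$ is a smooth nondecreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The variable $U$ is uniform on $(0,1)$ and independent of everything else.

We use the continuous-time Wold decomposition (Rozanov, 1967, Chapter III). A real, mean-square continuous, weakly stationary process can be written as
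$$\eta_t=\eta_t^d+\int_{-\infty}^tg(t-s)\,dW_s,\qquad g\in L^2(0,\infty), \tag{7.1}$$
where the integral may be absent. Here $W$ has orthogonal increments of unit variance rate, orthogonal to $\eta^d$. The closed span of $\{\eta_t:t\le0\}$ equals the closed span of all $\eta^d_t$, $t\in\mathbb R$, together with the increments of $W$ before time $0$.

### 7.1 Proof of Proposition 2.1

(a) At $t=1$, equation (2.1) gives $\Sigma_k=\alpha_0\alpha_0^\top+\sum_jA_j\Psi_{k-j+1}$. Substitute the corresponding expression for $\Sigma_{k-1}$ into (2.1). The result is a linear differential equation for $t\mapsto\int_{k-1}^{k-1+t}\Sigma_s\,ds$, and variation of constants gives the recursion. Also $e^{sA_1}x\succeq x$ for $x\in\mathbb S_+$ and $s\ge0$.

(b) The $\beta_j$ are positive maps, and hence so are the $\psi_l$. Choose $z>1$ such that $\sum_j\beta_jz^j$ still has spectral radius below one. Rearranging its Neumann series at $I_r$, whose terms lie in $\mathbb S_+$, shows that $\sum_lz^l\psi_l(I_r)$ converges. The norm of a positive map is at most a constant times the norm of its value at $I_r$.

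(c) Put $\mathcal A_t=(1-t)e^{(1-t)A_1}$ and $Q(z)=\int_0^1\mathcal A_t(z_tz_t^\top)dt$, so that $\xi_1=Q(Z^1)$. Let $\mathcal K$ be the interior of the convex cone generated by the matrices $\mathcal A_t(xx^\top)$, for $0<t<1$ and $x\in\mathbb R^r$. It is nonempty because $\mathcal A_t$ is invertible, and $\xi_1\in\overline{\mathcal K}$.

Fix $y_0\in\mathcal K$. It is interior to a cone spanned by finitely many generators, and it stays interior when they are slightly perturbed. So there are smooth $\mathbb R^r$-valued bumps $h_1,\dots,h_n$, with disjoint compact supports in $(0,1)$, such that the $Q(h_i)$ span $\mathbb S$ and $y_0=\sum_iu_{0i}^2Q(h_i)$ with all $u_{0i}>0$.

Since $\nu$ is invertible, the $h_i$ lie in the Cameron–Martin space of $Z^1$. Thus $Z^1=\sum_i\gamma_ih_i+Z'$, where $\gamma$ is a nondegenerate Gaussian vector independent of the centered Gaussian process $Z'$.

The polynomial map $P_z(u)=Q(\sum_iu_ih_i+z)$ has quadratic part $P_0$, which is a submersion at $u_0$. For every $z$, some maximal minor of the Jacobian of $P_z$ is therefore a nonzero polynomial. Hence $P_z$ is a submersion almost everywhere. The coarea formula on its regular points gives a density $f_z(y)$ of $P_z(\gamma)$. By the implicit function theorem, $f_z(y)$ is jointly l.s.c. in $y$ and $z$, with the uniform norm on $z$, and $f_0(y_0)>0$.

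By Fatou's lemma, $\mathrm Ef_{Z'}$ is an l.s.c. density of $\xi_1$. It is positive near $y_0$, because $0$ lies in the support of $Z'$. Take the supremum of countably many such versions whose positivity sets cover $\mathcal K$, and multiply it by $1_{\mathcal K}$. Since $\partial\mathcal K$ is a null set, this is the required density. ∎

### 7.2 Proof of Theorem 3.1

Let $M_t=\int_0^t(\Sigma_s-m)ds+N_t-N_0$, so that $M_{t+1}-M_t=d_{t+1}$. By stationarity,
$$\mathrm E(M_{t+k}-M_t\mid\mathcal F_t)=0\qquad\text{for all real }t\text{ and }k\in\mathbb N.$$

Fix $0\le s<t$ and put $D_k=M_{t+k}-M_{s+k}$ for $k\in\mathbb Z$. This sequence is stationary and integrable. For $k\ge0$,
$$\mathrm E(D_k-D_0\mid\mathcal F_s)=\mathrm E\{(M_{t+k}-M_t)-(M_{s+k}-M_s)\mid\mathcal F_s\}=0 .$$
By the ergodic theorem, the forward and backward Cesàro averages of $D_k$ converge in $L^1$ to the same limit $\bar D$. The backward averages show that $\bar D$ is $\mathcal F_0$-measurable. The forward averages then give
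$$\mathrm E(M_t-M_s\mid\mathcal F_s)=\bar D=\mathrm E(M_t-M_s\mid\mathcal F_0).$$

Take a second copy of the volatility that agrees with the first up to time $0$ and is conditionally independent of it given $\mathcal F_0$. Denote its objects by primes. The last display shows that $(M_t-M'_t)_{t\ge0}$ is a martingale for $\mathcal F_t\vee\mathcal F'_t$. It is continuous, has finite variation and starts at zero, so it vanishes. Thus $d_1=M_1$ equals a conditionally independent copy of itself and is $\mathcal F_0$-measurable. Therefore $d_1=\mathrm E(d_1\mid\mathcal F_0)=0$.

For the last assertion, let $B=(I-\sum_{j=1}^q\beta_j)^{-1}$, $m=B\beta_0$ and $N_t=B\sum_{j=1}^q\beta_j\sum_{i=0}^{j-1}\Psi_{t-i}$. Then $d_1=Be_1$. ∎

### 7.3 Proof of Theorem 3.2

**Necessity.** Suppose that $\hat w$ has no zero with negative real part and that $\Sigma=wV$ satisfies (2.2). Let $\eta_t$ be one entry of $V_t-\beta_0-\sum_j\beta_jV_{t-j}$. The corresponding entry of $e_1$ is $\int_0^1w(t)\eta_t\,dt$, and it is orthogonal to $\eta_t$ for $t\le0$. By (7.1),
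$$\int_0^1w(t)\eta^d_t\,dt=0\qquad\text{and}\qquad\int_0^1w(t)g(t+u)\,dt=0\quad\text{for all }u\ge0.$$
So $g$ is orthogonal to every right translate of $w1_{[0,1]}$.

By the Beurling–Lax theorem (Lax, 1959), these translates span $L^2(0,\infty)$ if and only if $\hat w(-z)$ is outer in the right half-plane. We check its canonical factorization (Hoffman, 1962):

- There is no Blaschke factor, by assumption.
- There is no singular factor on the imaginary axis, because $\hat w$ is entire.
- There is no factor $e^{-az}$ with $a>0$, because the support of $w1_{[0,1]}$ begins at $0$.

Hence $g=0$. This holds for every entry, so $e_1=0$.

**Sufficiency.** Suppose that $\hat w(-a+ib)=0$ with $a>0$. Let $\Theta_t$ be a stationary Brownian motion on the circle with drift $b$ and variance rate $2a$. Define $V$ by (2.3) with $\zeta_t=(1+\frac12\cos\Theta_t)\beta_0$. For $\Sigma=wV$,
$$e_1=\tfrac12\beta_0\int_0^1w(t)\cos\Theta_t\,dt,\qquad \mathrm E(e_1\mid\Theta_s,s\le0)=\tfrac12\beta_0\operatorname{Re}\{e^{i\Theta_0}\hat w(-a+ib)\}=0 .$$
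Also $e_1\ne0$ when $\Theta$ stays near $0$ on $[0,1]$, which has positive probability.

**(a)** The argument is the classical one for monotone kernels (Pólya, 1918). Write $w(t)=\lambda([t,1])$ for a positive measure $\lambda$ on $(0,1]$. Then $z\hat w(z)=\int(e^{zu}-1)\lambda(du)$, which has negative real part when $\operatorname{Re}z<0$.

**(b)** Integration by parts and the Riemann–Lebesgue lemma give
$$(z+2\pi ik)\,\hat w(z+2\pi ik)\to w(1)e^z-w(0)$$
locally uniformly as $k\to\infty$. The limit vanishes at $\log\{w(0)/w(1)\}<0$, so Hurwitz's theorem gives the required zero.

**(c)** Write $w=a_0+a_1x+a_2x^2$ with $x=2t-1$. By (b), we may assume $a_1\le0$. Positivity of $w$ gives $a_0+a_2>0$ and $3a_0+a_2>0$.

Let $\iota(z)=\frac12\int_{-1}^1xe^{zx}dx$. This is a modified spherical Bessel function, with product formula $\iota(z)=(z/3)\prod_k(1+z^2/j_k^2)$, where the $j_k$ are the positive zeros of $J_{3/2}$. We have $\frac12\int_{-1}^1x^2e^{zx}dx=\iota'$ and $\frac12\int_{-1}^1e^{zx}dx=\iota'+2\iota/z$. Therefore
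$$\frac{e^{-z}\hat w(2z)}{\iota(z)}=a_1+\frac{3a_0+a_2}{z}+(a_0+a_2)\sum_k\Big(\frac1{z-ij_k}+\frac1{z+ij_k}\Big).$$
The right side has negative real part when $\operatorname{Re}z<0$. ∎

### 7.4 Proof of Theorem 4.1

For the lower bounds, rescale so that $\mathrm E\|e_1\|^2=1$. Apply (7.1) separately to each coordinate of $\eta$ in an orthonormal basis of $\mathbb S$, and stack the kernels into a vector $g$. Put $G(t)=\int_0^tg$ for $t\ge0$, $G(t)=0$ for $t<0$, and $K(t)=G(t)-G(t-1)$. Then
$$\int_0^\infty|g|^2\le\kappa,\qquad\int_1^\infty|K|^2\le R^2,\qquad\int_0^1|G|^2\ge1-R^2 . \tag{7.2}$$
The first inequality follows from (4.1). For the others, project each coordinate of $e_1$ on the linear past of the same coordinate of $\eta$. The total squared norm of these projections is at least $\int_1^\infty|K|^2$ and at most $R^2$. The total squared norm of the residuals is $\int_0^1|G|^2$.

We also use the following inequality for a square-summable sequence in a Hilbert space:
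$$|x_0|^2=\sum_{k\ge0}(|x_k|^2-|x_{k+1}|^2)\le2\Big(\sum_k|x_k|^2\Big)^{1/2}\Big(\sum_k|x_{k+1}-x_k|^2\Big)^{1/2}. \tag{7.3}$$

**Lower bound in (a).** Put $\epsilon=R\sqrt\kappa$. We may assume $\epsilon\le2/\log\kappa$. All $o(1)$ terms below depend only on $\kappa$.

Let $a_{kj}$ and $b_{kj}$ be the $j$th Fourier coefficients of $G(k+\cdot)$ and $g(k+\cdot)$ on $[0,1]$. Integration by parts gives
$$2\pi ij\,a_{kj}=b_{kj}-K(k+1). \tag{7.4}$$
Since $|K(k)|^2\le\int_k^{k+1}(|K|^2+2|K||K'|)$, (7.2) yields
$$\sum_{k\ge1}|K(k)|^2\le R^2+4R\sqrt\kappa\le5\epsilon .$$

Let $J=\lceil\kappa\sqrt{\log\kappa}\rceil$. By (7.4) and Parseval's identity,
$$\sum_{k\ge0}\sum_{0<|j|\le J}|2\pi j\,a_{kj}|^2\le\big(\sqrt\kappa+\sqrt{10\epsilon J}\big)^2=\kappa(1+o(1)),\qquad\sum_{k,j}|a_{k+1,j}-a_{kj}|^2\le R^2 .$$
Apply (7.3) for each $j$, and then the Cauchy–Schwarz inequality in $j$. This gives
$$\sum_{0<|j|\le J}2\pi|j|\,|a_{0j}|^2\le2\epsilon(1+o(1)). \tag{7.5}$$
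Also $\sum_{|j|>J}|a_{0j}|^2=o(1)$ by (7.4). The last inequality in (7.2) now implies $|a_{00}|\ge1-o(1)$.

By the Dirichlet–Jordan theorem at the point $0$,
$$a_{00}+\sum_{j\ge1}(a_{0j}+a_{0,-j})=\tfrac12\{G(0)+G(1)\}=\tfrac12K(1)=o(1).$$
In $a_{0j}+a_{0,-j}$ the term $K(1)$ from (7.4) cancels. The terms with $j>J$ therefore contribute $O(\sqrt{\kappa/J})=o(1)$. By the Cauchy–Schwarz inequality and (7.5),
$$1-o(1)\le\Big(\sum_{0<|j|\le J}|a_{0j}|\Big)^2\le2\epsilon(1+o(1))\,\frac{1+\log J}{\pi}.$$
Hence $R\sqrt\kappa\ge(\pi/2-o(1))/\log\kappa$.

**Lower bound in (b).** Let $M^2=\mathrm E(\int_0^1\|\eta_t\|dt)^2$. Since $\|x\|\le\operatorname{Tr}x$ on $\mathbb S_+$,
$$\int_0^1\|\eta_t\|dt\le\|\beta_0\|+\operatorname{Tr}\Psi_1+\sum_{j=1}^q\|\beta_j\|\operatorname{Tr}\Psi_{1-j},$$
where $\|\beta_j\|$ is the operator norm. So $M$ is bounded by a constant depending only on $\theta$.

For dyadic $h\le1/2$, splitting $[0,1]$ into intervals of length $h$ gives $\mathrm E\|\int_0^h\eta_t\,dt\|^2\le hM^2$. By (7.1), it follows that $\int_0^\infty|G(t+h)-G(t)|^2dt\le hM^2$.

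Apply (7.3) in $L^2(0,h)$ to $x_k=G(k+h+\cdot)-G(k+\cdot)$. Here $\sum_k|x_k|^2\le hM^2$ and $\sum_k|x_{k+1}-x_k|^2\le4R^2$. Thus $|x_0|^2\le4RM\sqrt h$.

Put $v(h)=(h^{-1}\int_0^h|G|^2)^{1/2}$. On $[0,2h]$, compare $G$ with the periodic extension of its restriction to $[0,h]$. The triangle inequality gives
$$v(2h)\le v(h)+|x_0|/\sqrt{2h}\le v(h)+\sqrt{2RM}\,h^{-1/4}.$$
Moreover, $v(h)^2\le\kappa h$. Start from the dyadic $h\in(1/(8\kappa),1/(4\kappa)]$ and sum the geometric series. For an absolute constant $C$,
$$\sqrt{1-R^2}\le v(1)\le\tfrac12+C\sqrt{RM}\,\kappa^{1/4}.$$
This gives $R^2\ge C_1/\kappa$.

For the upper bounds, we return to the original scale. Let $\varepsilon_k$ be bounded, centered, i.i.d. elements of $\mathbb S$ with covariance $\Omega$, independent of the $\xi_k$. Put $\mathcal G_0=\sigma(U,\xi_k,\varepsilon_k:k\le0)$. In both constructions $\mathcal F_0\subset\mathcal G_0$ up to null sets, so it suffices to bound $\mathrm E(e_1\mid\mathcal G_0)$.

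**Upper bound in (b).** Choose $\phi\in C_c^\infty(0,1)$ with $\int\phi^2=\int\chi(1-\chi)$. Use (2.3) with
$$\zeta_t=c+\sum_k\Big\{\xi_k\,h^{-1}\chi'\Big(\frac{t+U-k}h\Big)+\sqrt h\,\varepsilon_k\,\phi'(t+U-k)\Big\}.$$
This process is stationary, and it is positive definite for small $h$. With $a=\chi(U/h)$ and $\tilde\xi_k=\xi_k-\mathrm E\xi_k$,
$$e_k=a\tilde\xi_k+(1-a)\tilde\xi_{k-1}+\sqrt h\,\phi(U)(\varepsilon_k-\varepsilon_{k-1}).$$
Since $\mathrm E\{a(1-a)\}=h\,\mathrm E\phi(U)^2$, the $e_k$ are uncorrelated with covariance $\Omega$. Furthermore,
$$\mathrm E\|\eta_0\|^2=O(1/h),\qquad R^2\le\mathrm E(1-a)^2+h\,\mathrm E\phi(U)^2\le2h.$$
Take $h$ to be a large multiple of $1/\kappa$.

**Upper bound in (a).** We use the logarithmic cutoff which shows that a point has zero capacity in the plane. For small $h$, let $\delta=1/\log(1/h)$, $\ell=\log(\delta/h)$ and
$$\phi(u,y)=\ell^{-1}\log_+\big(\delta/\sqrt{u^2+y^2}\big).$$
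Define $G=0$ on $(-\infty,0]$, and
$$G(k+u)=1-\phi(u,(k+1)h)\qquad\text{for integers }k\ge0,\ |u|\le\tfrac12,\ k+u\ge0 .$$
Then $G$ is Lipschitz, and $g=G'$ has compact support. Let $K=G-G(\cdot-1)$ as before.

Both $u^2/(u^2+y^2)^2$ and $y^2/(u^2+y^2)^2$ have integral $\pi/(2y)$ over $u\in\mathbb R$. Hence
$$\int g^2\le\frac1{\ell^2}\sum_{1\le k\le\delta/h}\frac\pi{2kh}\le\frac{\pi(1+\ell)}{2h\ell^2},\qquad\int_1^\infty K^2\le h\int_h^\delta\!\!\int(\partial_y\phi)^2\,du\,dy\le\frac{\pi h}{2\ell}. \tag{7.6}$$

Let $\eta_t^0=\sum_k\varepsilon_kg(t+U-k)$. Its daily integrals are $e^0_j=\sum_k\varepsilon_kK(j-k+U)$. Their spectral density is $(2\pi)^{-1}S(\omega)\Omega$, where
$$S(\omega)=\int_0^1\Big|\sum_{k\ge0}K(k+u)e^{ik\omega}\Big|^2du .$$
We have $K\ge0$, $\sum_kK(k+u)=1$, and $K(u)=1$ on $[\delta,1-\delta]$. So $1-2\delta\le S\le1$. By the Fejér–Riesz theorem, $S(\omega)=|\Lambda(e^{i\omega})|^2$ for a real polynomial $\Lambda$ without zeros in the closed unit disc. Jensen's formula gives $\Lambda(0)^2\ge1-2\delta$.

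Let $\eta$ be obtained from $\eta^0$ by the causal daily filter $1/\Lambda$. It is bounded and stationary, and its daily integrals $e_k$ are uncorrelated with covariance $\Omega$. Moreover, $\Lambda(0)e_1=(I-\Pi)e_1^0$, where $\Pi$ is the projection on the linear span of the entries of $e^0_j$, $j\le0$. These entries are $\mathcal G_0$-measurable, so
$$\Lambda(0)\,\mathrm E(e_1\mid\mathcal G_0)=(I-\Pi)\,\mathrm E(e_1^0\mid\mathcal G_0).$$

Take $\alpha_0$ to be so large a multiple of $I_r$ that $\zeta=\beta_0+\eta$ is positive definite, and apply (2.3). The resulting model satisfies
$$\frac{\mathrm E\|\eta_0\|^2}{\mathrm E\|e_1\|^2}\le\frac{\int g^2}{1-2\delta},\qquad R^2\le\frac{\int_1^\infty K^2}{1-2\delta}.$$
Given a large $\kappa$, choose a small $h$ with $\pi(1+\ell)/\{2h\ell^2(1-2\delta)\}=\kappa$. Then $\ell\sim\log\kappa$, and (7.6) gives $\kappa R^2\le(\pi^2+o(1))/(4\log^2\kappa)$. ∎

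### 7.5 Proof of Theorem 5.1

We first solve the problem with jumps and then remove the jumps. The second step rests on the following lemma, whose proof uses the deformation argument of Moser (1965).

**Lemma 7.1.** Let $D'$ and $D$ be open subsets of Euclidean spaces, with $D$ convex, and let $y$ have an l.s.c. density on $D'$. Let $T_0,T_1$ be linear maps that send $D'$ into $D$. Suppose that $T_b=(1-b)T_0+bT_1$ is surjective for every $b\in[0,1]$, and that $T_0y$ has a density bounded away from zero on compact subsets of $D$.

Then for every $\epsilon>0$ there is, on an extended probability space, a process
$$X_\lambda=T_{a_\lambda}y+\Delta_\lambda,\qquad\lambda\in[0,1],$$
with $a$ and $\Delta$ of class $C^1$, such that:

1. $a$ is nondecreasing from $0$ to $1$;
2. $\Delta_0=\Delta_1=0$, $|\dot\Delta_\lambda|\le\epsilon$, and $\Delta_\lambda$ lies in the range of $T_1-T_0$;
3. $X_\lambda$ has law $(1-\lambda)\mathcal L(T_0y)+\lambda\mathcal L(T_1y)$ for every $\lambda$.

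*Proof.* Let $\tau$ be uniform on $(0,1)$ and independent of $y$. The process $\tilde X_\lambda$ that jumps from $T_0y$ to $T_1y$ at time $\tau$ has the laws in (3).

The density of $(y,\tau)$ is l.s.c., so it is a sum $\sum_i\pi_i$ of nonnegative functions in $C_c^\infty(D'\times(0,1))$. Attach a random label $\mathsf i$ so that $(y,\tau)$ has sub-density $\pi_i$ on $\{\mathsf i=i\}$. Choose $t_i<1$ and a relatively compact open set $O_i\subset D$ such that, on the support of $\pi_i$, we have $\tau<t_i$ and $T_by\in O_i$ for all $b$.

Choose disjoint intervals $I_i\subset(t_i,1)$. Thinning the events $\{\tau\in I_i,\ T_0y\in O_i\}$ gives disjoint events $B_i$ on which $T_0y$ has sub-density $m_i1_{O_i}$, for constants $m_i>0$.

Put $a_\lambda=\chi((\lambda-\tau)/\delta_{\mathsf i})$, with $\delta_i$ so small that $\tau+\delta_i<t_i$ on the support of $\pi_i$. For a test function $\varphi\in C_c^\infty$,
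$$\mathrm E\{\varphi(T_{a_\lambda}y)-\varphi(\tilde X_\lambda);\ \mathsf i=i\}=-\int\nabla\varphi\cdot J^i_\lambda\,dx, \tag{7.7}$$
where $J^i_\lambda$ is the density of the vector measure
$$\delta_i\int_0^1\!dv\int_{\chi(v)}^1\!db\ (T_b)_\#\big[(T_1-T_0)y\ \pi_i(y,\lambda-\delta_iv)\,dy\big]$$
and $\#$ denotes the image measure. Since the $T_b$ are surjective, $J^i$ is smooth in $(\lambda,x)$. It has compact support in $(0,t_i)\times O_i$ and takes values in the range of $T_1-T_0$. It and each of its derivatives are $O(\delta_i)$ as $\delta_i\to0$.

For small $\delta_i$, let $\Phi^i_\lambda$ be the flow from $s=0$ to $s=1$ of the vector field $J^i_\lambda/(m_i-s\operatorname{div}J^i_\lambda)$. By the continuity equation, it carries the density $m_i$ on $O_i$ to $m_i-\operatorname{div}J^i_\lambda$. Hence
$$\mathrm E\{\varphi(\Phi^i_\lambda(T_0y))-\varphi(T_0y);\ B_i\}=\int\nabla\varphi\cdot J^i_\lambda\,dx. \tag{7.8}$$
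Decrease $\delta_i$ until $|\partial_\lambda\Phi^i_\lambda|\le\epsilon$. Set $\Delta_\lambda=\Phi^i_\lambda(T_0y)-T_0y$ on $B_i$, and $\Delta_\lambda=0$ outside $\bigcup_iB_i$.

On $B_i$ we have $a_\lambda=0$ for $\lambda\le t_i$ and $\Delta_\lambda=0$ for $\lambda\ge t_i$. Therefore $\mathrm E\varphi(X_\lambda)-\mathrm E\varphi(\tilde X_\lambda)$ is the sum over $i$ of (7.7) and (7.8), which is zero. ∎

*Proof of Theorem 5.1.* Let $f$ and $\mathcal K$ be the density and cone of Proposition 2.1(c). We construct absolutely continuous paths $x_k:[0,1]\to\mathbb S$, $k\in\mathbb Z$, with four properties:

(i) $x_k(1)=x_{k+1}(0)$;

(ii) for each $u$, the gaps $x_k(u)-x_{k-1}(u)$ are i.i.d. with density $f$;

(iii) $\dot x_k\succeq-c/2$;

(iv) the sequence of paths $x_k(\cdot)-x_k(0)$ is stationary in $k$.

Given these, put $F(k+u)=x_k(u)+(k+u)c$ and $\zeta_t=F'(t+U)$. Then $\zeta\succeq c/2$ is stationary, and its daily integrals have the law of $(c+\xi_k)_k$. Formula (2.3) then proves the theorem.

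**Step 1: optional points.** The density $f$ is bounded away from zero on compact subsets of $\mathcal K$. Summing countably many small continuous bumps, we can therefore find a continuous $g_2>0$ on $\mathcal K^2$ such that
$$g_2\le\tfrac14f\otimes f,\qquad g_1(y):=\int g_2(a,y-a)\,da\le\tfrac14f(y),$$
with $g_1$ continuous. Then $g_0=(f-g_1)\otimes f-g_2$ is l.s.c. and positive on $\mathcal K^2$.

A *piece* is one gap with sub-density $g_1$, two gaps with sub-density $g_2$, or two gaps with sub-density $g_0$. We call these types 1, 2 and 0. Since $g_1\otimes f+g_2+g_0=f\otimes f$, a piece is an i.i.d. sequence stopped at a randomized stopping time. Concatenating independent pieces thus gives i.i.d. gaps with density $f$. We take the two-sided concatenation that is stationary in the gap index, and let $x_k(0)$ be its partial sums.

A piece of type 1 or 2 can be generated in two moves. First draw two gaps with density proportional to $g_2$. Then toss a fair coin to keep or erase the point between them. Call that point a *site*, marked $1$ if kept and $0$ if erased.

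We now have an increasing chain in $\mathbb S$ consisting of permanent points and sites. The $x_k(0)$ are the permanent points and the sites marked $1$. Apart from the piece covering the origin, the marks are fair coin tosses independent of the chain.

**Step 2: motion by jumps.** A *hop* changes the marks of two consecutive sites from $10$ to $01$. The point $x_k$ at the first site, and every $x_k$ between the two sites, moves up to the next point of the chain. We perform hops in two stages. Each takes half of the unit interval and is parametrized by $s\in[0,1]$.

In the first stage, cut the marks into blocks $10^n$, so that $n\ge0$ has probability $2^{-n-1}$. Independently in each block, move the $1$ to the right, so that the block reads $0^{J_s}10^{n-J_s}$ at time $s$. Here $J_0=0$, $J_1=n$, and $J_s$ is beta-binomial with parameters $(n;s,1-s)$.

To realize these laws, note that $p_j(s)=P(J_s\ge j)$ is a polynomial increasing from $0$ to $1$, and that $p_1>\dots>p_n$ on $(0,1)$. So we can take $J_s=\#\{j:p_j(s)\ge W\}$ for a uniform variable $W$.

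The classical negative binomial splitting (see Joe, 1996) gives, after averaging over $n$,
$$\mathrm E\big(a^{J_s}b^{\,n-J_s}\big)=(2-a)^{-s}(2-b)^{-(1-s)} .$$
A run of zeros at time $s$ consists of the right part of one block and the left part of the next. The runs are therefore again i.i.d. with generating function $(2-a)^{-1}$. Thus, from some site onward, the marks at time $s$ are fair coin tosses independent of the chain.

It follows that the gaps at time $s$ agree, after finitely many terms, with an i.i.d. sequence of density $f$. They are also stationary, because the construction commutes with index shifts. The finite-dimensional laws of a stationary sequence are the expectations of its limiting empirical laws. Hence (ii) holds.

The first stage shifts the pattern of marks one site to the left. In the second stage, cut the marks into blocks $1^n0$ and move the $0$ to the left, so that a block reads $1^{n-J_s}01^{J_s}$. The same calculation gives (ii), and this stage restores the original marks.

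Exactly one hop has occurred between any two consecutive sites. It occurs in the first stage if the second site was originally marked $0$, and in the second stage otherwise. So the final set of points equals the initial set, and each gap of the chain has been crossed by exactly one point. This proves (i).

**Step 3: removing the jumps.** Fix a stage. Condition on the types of all pieces and the position of the origin, which determine the marks at the start of the stage. Assign each piece of type 0 to the next site. The blocks then partition the chain into independent finite segments whose endpoints do not move during the stage.

In one segment, let $y\in\mathcal K^{N'}$ be the vector of gaps of the full chain. It has a positive l.s.c. density. After $j$ hops, the vector of gaps between the points $x_k$ is $T^{(j)}y\in\mathcal K^N$, where $T^{(j)}$ adds adjacent gaps at the erased sites.

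Since $\mathcal K+\mathcal K=\mathcal K$, the vector $T^{(j)}y$ has a positive l.s.c. density on $\mathcal K^N$. In partial-sum coordinates, $(1-b)T^{(j-1)}+bT^{(j)}$ is in echelon form with nonzero rows, so it is surjective. Thus Lemma 7.1 applies to each hop.

Partition $(0,1)$ into countably many intervals $I$, each so short that the time windows $p_j^{-1}(\bar I)$, $j=1,\dots,n$, are disjoint. Condition also on $W\in I$. Outside the windows nothing moves. In window $j$, the gap vector has law
$$(1-\lambda)\mathcal L(T^{(j-1)}y)+\lambda\mathcal L(T^{(j)}y),\qquad\lambda=\lambda(s)=\{p_j(s)-\inf I\}/|I| .$$
Replace the hop by $X_{\lambda(s)}$ from Lemma 7.1, using independent extra randomness for each hop.

This replacement preserves the configurations at both ends of the window and the law at each fixed time. It preserves the endpoints of the segment, because vectors in the range of $T^{(j)}-T^{(j-1)}$ sum to zero. The segments remain conditionally independent, so (i) and (ii) still hold.

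The velocity of each point is now a positive semidefinite matrix plus a term of norm at most $2\sqrt N\epsilon\sup|\lambda'|$. Choose $\epsilon$ so that this bound is at most half the smallest eigenvalue of $c$. This gives (iii). All choices depend only on the stage, the pattern of pieces in the segment, $j$ and $I$. So the construction commutes with index shifts, and (iv) holds.

Finally, each point belongs to one finite segment in each stage. Its path is therefore piecewise $C^1$, and hence absolutely continuous. ∎

## References

Amemiya, T. and Wu, R. Y. (1972). The effect of aggregation on prediction in the autoregressive model. *J. Amer. Statist. Assoc.* 67.

Andersen, T. G. and Bollerslev, T. (1997). Intraday periodicity and volatility persistence in financial markets. *J. Empirical Finance* 4.

Andersen, T. G., Bollerslev, T. and Meddahi, N. (2004). Analytical evaluation of volatility forecasts. *Internat. Econom. Rev.* 45.

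Barndorff-Nielsen, O. E. and Shephard, N. (2002). Econometric analysis of realized volatility and its use in estimating stochastic volatility models. *J. R. Stat. Soc. B* 64.

Beveridge, S. and Nelson, C. R. (1981). A new approach to decomposition of economic time series into permanent and transitory components with particular attention to measurement of the business cycle. *J. Monetary Econ.* 7.

Brockwell, P. J. and Lindner, A. (2013). Integration of CARMA processes and spot volatility modelling. *J. Time Series Anal.* 34.

Gordin, M. I. (1969). The central limit theorem for stationary processes. *Dokl. Akad. Nauk SSSR* 188.

Hoffman, K. (1962). *Banach Spaces of Analytic Functions.* Prentice-Hall.

Joe, H. (1996). Time series models with univariate margins in the convolution-closed infinitely divisible class. *J. Appl. Probab.* 33.

Kim, D. and Fan, J. (2019). Factor GARCH-Itô models for high-frequency data with application to large volatility matrix prediction. *J. Econometrics* 208.

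Kim, D., Song, X. and Wang, Y. (2020). Unified discrete-time factor stochastic volatility and continuous-time Itô models for combining inference based on low-frequency and high-frequency. arXiv:2006.12039.

Kim, D. and Wang, Y. (2016). Unified discrete-time and continuous-time models and statistical inferences for merged low-frequency and high-frequency financial data. *J. Econometrics* 194.

Kohn, R. (1982). When is an aggregate of a time series efficiently forecast by its past? *J. Econometrics* 18.

Lax, P. D. (1959). Translation invariant spaces. *Acta Math.* 101.

Lütkepohl, H. (1987). *Forecasting Aggregated Vector ARMA Processes.* Springer.

Marcet, A. (1991). Temporal aggregation of economic time series. In L. P. Hansen and T. J. Sargent, *Rational Expectations Econometrics.* Westview.

Meddahi, N. (2003). ARMA representation of integrated and realized variances. *Econometrics J.* 6.

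Moser, J. (1965). On the volume elements on a manifold. *Trans. Amer. Math. Soc.* 120.

Pólya, G. (1918). Über die Nullstellen gewisser ganzer Funktionen. *Math. Z.* 2.

Rozanov, Yu. A. (1967). *Stationary Random Processes.* Holden-Day.

Song, X. (2026). Network realized GARCH-Itô models: volatility spillovers with high-frequency identification. arXiv:2609.29515.

Song, X., Kim, D., Yuan, H., Cui, X., Lu, Z., Zhou, Y. and Wang, Y. (2021). Volatility analysis with realized GARCH-Itô models. *J. Econometrics* 222.

Tiao, G. C. (1972). Asymptotic behaviour of temporal aggregates of time series. *Biometrika* 59.

Working, H. (1960). Note on the correlation of first differences of averages in a random chain. *Econometrica* 28.

Yao, H., Chi, Z. and Gao, J. (2026). Structured SDEs for realized GARCH: continuous-time volatility modelling and component-level analysis. arXiv:2610.17732.
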